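\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\filt}{\mathfrak{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\infnorm}[1]{\left\|#1\right\|_\infty}
\newcommand{\pnorm}[1]{\left\|#1\right\|_{L^p}}
\newcommand{\hub}{\mathsf{h}}
\newcommand{\term}{\mathsf{o}}
\newcommand{\dec}{\mathsf{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[ON REWARD BALANCING UNDER ADMISSIBILITY ALONE]{ON REWARD BALANCING UNDER ADMISSIBILITY ALONE: POWER-LAW DEVIATIONS AND PREDICTION HORIZONS}
\author{Claude}
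\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies reward balancing for finite discounted Markov decision processes, when the updates use i.i.d.\ unbiased samples of the transition model. The guarantees of Baroncini, Gharesifard and Notarstefano require inputs that are admissible for every model and satisfy a contraction inequality. We determine what survives without the inequality, which their scenario model predictive control (MPC) does not enforce. The reward still converges almost surely, but its deviation can have a power-law tail, however small the model mismatch $\mu>0$ is. Let $\kappa$ be the worst tail index over all processes and admissible laws, let $\gamma$ be the discount factor, and set $\lambda=\gamma\mu/(2-2\gamma)$. We prove that $\kappa-1$ is within universal constant factors of $\lambda^{-1}\ln(e+\lambda^{-1})$, and that $\kappa\sim\lambda^{-1}\ln\lambda^{-1}$ as $\lambda\to0$. We then consider scenario MPC on $n$ states, solved to global optimality. It normalizes almost surely if its horizon exceeds $\gamma(n-1)/(1-\gamma)$, and it may never move if the horizon is below $\gamma(n-2)/(1-\gamma)$. With $N$ scenarios, and for large $n\lambda$ and $N$, a second threshold of order $n^2\lambda^2\ln N$ appears, below which the wait for the first move can be exponential in a power of $N$.
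\end{abstract}
\maketitle

\section{Introduction}
\noindent The reward function of a Markov Decision Process (MDP) can be shifted by a potential without changing the optimal policies~\cite{ng}. Reward-balancing methods, due to Mustafin and collaborators~\cite{mustafin}, repeat such shifts until the best reward in every state is zero, so that a greedy policy is optimal. Baroncini, Gharesifard and Notarstefano~\cite{bgn} treat this \emph{normalization} as a control problem in which the shift is the input. For updates made with sampled models, they identify the inputs that keep the reward nonpositive under every model. For feedback laws that also satisfy a contraction inequality, they prove geometric normalization and a Gaussian-type bound on the deviation from the exact-model trajectory. They then propose a scenario MPC, in the sense of~\cite{schildbach}, which enforces the first requirement only, and they support it by simulations.

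It is natural to hope that the contraction inequality is a technical convenience. It excludes, for instance, updating the states one at a time, which is harmless for the convergence of value iteration~\cite{bertsekas} and of $Q$-learning~\cite{tsitsiklis}. On the other hand, multiplicative noise produces power laws in random linear recursions~\cite{kesten,goldie} and in stochastic optimization~\cite{hodgkinson}. The closest quantitative work is that of Durmus et al.~\cite{durmus}, who prove polynomial concentration for linear stochastic approximation with a fixed step size and show that exponential concentration can fail. These results concern a prescribed recursion, whereas a controller may choose each input after observing all the past noise. As for MPC without terminal conditions, horizon bounds are known for deterministic systems~\cite{grimm,grune} and for linear-quadratic problems optimized over a scenario tree~\cite{shin}. The scheme of~\cite{bgn} fits neither setting, since it optimizes one open-loop plan against a few random scenarios, with a nonconvex cost.

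\subsubsection*{Statement of Contributions.}
We give three results, all for the i.i.d.\ unbiased sampling considered in~\cite{bgn}. First, we show that admissibility alone makes the reward converge almost surely, and that it bounds the moments of the deviation up to an order that does not depend on the size of the MDP. Second, we construct a periodic update schedule showing that this order is optimal up to universal constants, and asymptotically exact for small mismatch. Together, the two bounds give our main result, Theorem~\ref{th:index}. In particular, no bound decaying faster than every power holds for all admissible laws, at any positive mismatch. The same power law governs the probability of selecting a very poor action, on instances where the method of~\cite{mustafin} never errs. Third, we give what is, to our knowledge, the first normalization guarantee for the scenario MPC of~\cite{bgn}, assuming that its optimization problems are solved globally. Its condition on the horizon is sharp up to replacing $n-1$ by $n-2$. We also find the order of the horizon that is needed to keep a large number of scenarios from stalling the controller.

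\subsubsection*{Organization.}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:framework} recalls the framework and states the problem. Section~\ref{sec:tails} contains the upper and lower bounds on the deviation. Section~\ref{sec:mpc} is devoted to scenario MPC.

\section{Mathematical Notation and Preliminaries}
\label{sec:notation}
\noindent Components of a vector carry a superscript. Row $j$ of a matrix $F$ is $F^j$, with entries $F^j_i$, and $\infnorm{F}$ is the largest $1$-norm of a row. Inequalities and the positive part $(\cdot)_+$ act componentwise, $e_i$ is a canonical basis vector, and $\one$ is the vector of ones. For a real random variable $X$ we write $\pnorm{X}=(\E|X|^p)^{1/p}$.

We use two properties of a convex function $f:\R\to\R$. The increment $f(z+v)-f(z)$ is nondecreasing in $z$ when $v\ge0$. Moreover, if $\zeta\in\R^n$ satisfies $\zeta\ge0$ and $\sum_i\zeta^i\le1$, then Jensen's inequality gives, for all $u\in\R^n$,
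\begin{align}\label{eq:jensen}
f(z+\langle\zeta,u\rangle)-f(z)\le\sum_i\zeta^i\bigl[f(z+u^i)-f(z)\bigr].
\end{align}
We also use two standard concentration bounds (see, e.g.,~\cite{blm}). If $X_1,\dots,X_N$ are i.i.d., lie in an interval of length one, and have mean at least $\delta>0$, then
\begin{align}\label{eq:hoeffding}
\prob(X_1+\dots+X_N\le0)\le e^{-2N\delta^2}.
\end{align}
If $M^1,\dots,M^k$ are martingales that start at zero and whose increments are at most $\eta$ in absolute value, then
\begin{align}\label{eq:azuma}
\E\max_{l\le k}|M^l_\tau|\le\eta\sqrt{2\tau\ln(2k)}.
\end{align}

\section{Reward-Balancing Framework}
\label{sec:framework}
\noindent Consider an MDP with $n$ states and $m$ actions. Action $j$ belongs to state $i(j)$, and $\U_i$ is the set of actions of state $i$. The model is a row-stochastic matrix $F\in\R^{m\times n}$, the discount factor is $\gamma\in(0,1)$, and $S\in\R^{m\times n}$ is defined by $(Su)^j=u^{i(j)}$. A reward $R\in\R^m$ is \emph{normal} iff $\hmax^i(R)\coloneqq\max_{j\in\U_i}R^j$ vanishes for all $i$. Starting from a deterministic $R_0\le0$, the reward is updated as
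\begin{align}\label{eq:update}
R_{t+1}=R_t+(\gamma\hat F_t-S)\Delta_t.
\end{align}
The matrices $\hat F_t$ are row-stochastic and i.i.d., with law $\nu$ and mean $F$. Their rows need not be independent. We call $(\gamma,\nu,R_0)$ an \emph{instance}, and we say that it has \emph{mismatch at most} $\mu\in(0,2]$ iff $\|\hat F_t-F\|_\infty\le\mu$ almost surely. Throughout,
\begin{align*}
H\coloneqq\frac1{1-\gamma},\qquad \theta\coloneqq\frac\mu2,\qquad \lambda\coloneqq\gamma\theta H,\qquad \bar y\coloneqq\infnorm{\hmax(R_0)}.
\end{align*}
The optimal value vector $V^*$ of $(R_0,F)$ satisfies $-H\bar y\one\le V^*\le0$. The \emph{gap} of action $j$ is $\operatorname{gap}(j)\coloneqq(V^*)^{i(j)}-R_0^j-\gamma F^jV^*$.

It is convenient to reverse signs. We set $G_t\coloneqq-R_t$ and $u_t\coloneqq-\Delta_t$, and we call $y^i(G)\coloneqq\min_{j\in\U_i}G^j$ the \emph{residual} of state $i$. In these variables, the model-invariant admissible set of \cite[Theorem 33]{bgn} is described by
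\begin{align}\label{eq:admissible}
0\le u^i\le y^i(G)+\gamma\min_l u^l,\qquad i=1,\dots,n.
\end{align}
\begin{definition}[\textbf{Admissible laws}]
A control law is admissible iff $u_t$ satisfies \eqref{eq:admissible} at $G_t$ for all $t$, and there is a filtration $\{\filt_t\}$ such that $u_t$ is $\filt_t$-measurable, while $\hat F_t$ is $\filt_{t+1}$-measurable and independent of $\filt_t$. It is normalizing iff $R_t$ converges almost surely to a normal reward.
\end{definition}
\noindent Such a law may use memory and randomization. Condition \eqref{eq:admissible} gives $G_{t+1}\ge0$ for every row-stochastic $\hat F_t$. It also gives $\infnorm{u_t}\le H\infnorm{y(G_t)}$, so all variables are bounded at each finite time. Summing \eqref{eq:update}, we obtain
\begin{align}\label{eq:balance}
0\le G_t=G_0-SU_t+\gamma X_t,\qquad U_t\coloneqq\sum_{\tau<t}u_\tau,\quad X_t\coloneqq\sum_{\tau<t}\hat F_\tau u_\tau,
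\end{align}
where $U_t$ and $X_t$ are nondecreasing in $t$.

To \emph{release} a set of states means to take $u^i=y^i(G)$ on that set and $u^i=0$ elsewhere. This input is always admissible. Releasing all states at every step is the \emph{full-output feedback} of~\cite{mustafin,bgn}, for which $\infnorm{y(G_{t+1})}\le\gamma\infnorm{y(G_t)}$. With the exact model, releasing subsets of states is asynchronous value iteration.

\subsection{Problem Statement}
In addition to admissibility, \cite[Theorems 34 and 40]{bgn} assume that $\Delta_t=h(R_t)$ for a feedback $h$ satisfying the contraction inequality
\begin{align}\label{eq:contraction}
h^i(R)+\gamma\infnorm{h(R)}\le\hmax^i(R)+\alpha\infnorm{\hmax(R)}
\end{align}
for some $\alpha<1$, all $i$ and all $R\le0$. We ask what can be guaranteed without \eqref{eq:contraction}, first for all admissible laws and then for scenario MPC. We measure the deviation by
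\begin{align*}
D\coloneqq\sup_{t}\infnorm{R_t-R_0}.
\end{align*}
By Proposition~\ref{prop:as} below and \eqref{eq:balance}, every admissible exact-model trajectory stays within $H\bar y$ of $R_0$. Hence $D$ differs by at most $H\bar y$ from the deviation studied in~\cite{bgn}.
\begin{definition}[\textbf{Worst-case tail index}]
We denote by $\kappa(\gamma,\mu)$ the supremum of all $p\ge1$ such that $\E D^p<\infty$ for every admissible law on every instance, of any size, with discount factor $\gamma$ and mismatch at most $\mu$.
\end{definition}

\section{Deviation of Admissible Control Laws}
\label{sec:tails}
\noindent In Subsections~\ref{subsec:as} and~\ref{subsec:upper} we establish what admissibility guarantees. In Subsection~\ref{subsec:lower} we construct the extremal example, and in Subsection~\ref{subsec:index} we compare the two.

\subsection{Almost Sure Normalization}
\label{subsec:as}
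\begin{proposition}[\textbf{Convergence of admissible laws}]\label{prop:as}
Under every admissible law, $\E U_\infty\le-V^*$ and $\E D<\infty$. Almost surely, $u_t\to0$ and $R_t$ has a limit $R_\infty$. A continuous admissible feedback is normalizing from every $R_0\le0$ if and only if it vanishes at no non-normal $R\le0$.
\end{proposition}
\begin{proof}
Since $\hat F_t$ is independent of $\filt_t$, we have $\E X_t=F\,\E U_t$. Take expectations in \eqref{eq:balance} and keep the rows of an optimal policy $\pi$. This gives $(I_n-\gamma F_\pi)\E U_t\le-R_{0,\pi}$. The matrix on the left has a nonnegative inverse, so $\E U_t\le-V^*$. Thus $U_\infty$ and $X_\infty$ are integrable, and the claims on $D$, $u_t$ and $R_t$ follow from \eqref{eq:balance}. A continuous feedback vanishes at $R_\infty$. Conversely, each of its zeros is an equilibrium of \eqref{eq:update}.
\end{proof}

\subsection{Moment Bounds}
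\label{subsec:upper}
The previous argument closes because $\E X^j_t\le\max_i\E U^i_t$. We now seek the same comparison in $L^p$, with a constant close to one. The next lemma is related to Rosenthal's inequality, whose best constant is known to have order $p/\ln p$~\cite{jsz,hitczenko}. We need the maximum over the states to stay outside the norm, and we need to control the constant both as $p\to1$ and as $p\to\infty$, so we give a direct proof.

\begin{lemma}\label{lem:rosenthal}
Let $\zeta_t\in\R^n$ be $\filt_{t+1}$-measurable, with $\zeta_t\ge0$, $\sum_i\zeta_t^i\le1$, and $\E[\zeta_t\mid\filt_t]=w$ for a fixed vector $w$. For an admissible law, $p>1$ and a finite $t$, set
\begin{align*}
a\coloneqq\sum_iw^i,\qquad Z_t\coloneqq\sum_{\tau<t}\langle\zeta_\tau,u_\tau\rangle,\qquad L_t\coloneqq\max_i\pnorm{U^i_t}.
\end{align*}
Then:
\begin{enumerate}[(a)]
\item $\pnorm{Z_t}\le\bigl(a+(p-1)/\ln2\bigr)L_t$;
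\item $\pnorm{Z_t}\le\bigl(1+s+p/\ln s\bigr)L_t$ for every $s>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(z)\coloneqq(z_+)^p$. We may assume $a>0$, since otherwise $Z_t=0$ almost surely.

$(a)$ By \eqref{eq:jensen} and conditioning,
\begin{align*}
\E f(Z_t)\le\sum_iw^i\,\E\sum_{\tau<t}\bigl[f(Z_\tau+u^i_\tau)-f(Z_\tau)\bigr].
\end{align*}
Since $Z_\tau\le Z_t+U^i_\tau$, the bracket is at most $f(Z_t+U^i_{\tau+1})-f(Z_t+U^i_\tau)$, and these terms telescope. With $z\coloneqq\pnorm{Z_t}$, Minkowski's inequality then gives $z^p\le a[(z+L_t)^p-z^p]$. Equivalently,
\begin{align*}
z\le\varphi(p)L_t,\qquad \varphi(p)\coloneqq\frac1{e^{b/p}-1},\qquad b\coloneqq\ln(1+1/a)\ge\ln2.
\end{align*}
The claim follows from $\varphi(1)=a$ and
\begin{align*}
\varphi'(p)=\frac{b}{4p^2\sinh^2(b/(2p))}\le\frac1b.
\end{align*}

$(b)$ Let $W_\tau\coloneqq Z_\tau-s\langle w,U_\tau\rangle$, and consider the $\filt_\tau$-measurable variable $z\coloneqq W_\tau-s\langle w,u_\tau\rangle$. Then $W_{\tau+1}=z+\langle\zeta_\tau,u_\tau\rangle$, while convexity gives $f(W_\tau)\ge f(z)+s\langle w,u_\tau\rangle f'(z)$. By \eqref{eq:jensen},
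\begin{align*}
\E[f(W_{\tau+1})\mid\filt_\tau]-f(W_\tau)\le\sum_iw^i\bigl[f(z+u^i_\tau)-f(z)-su^i_\tau f'(z)\bigr].
\end{align*}
If $z>pu^i_\tau/\ln s$, then $f'(z+u^i_\tau)\le e^{pu^i_\tau/z}f'(z)\le sf'(z)$, so the bracket is nonpositive. Otherwise, the bracket is at most $f(z+u^i_\tau)\le(1+p/\ln s)^p(u^i_\tau)^p$. We sum over $\tau<t$ and use $\sum_{\tau<t}(u^i_\tau)^p\le(U^i_t)^p$ and $a\le1$ to obtain
\begin{align*}
\pnorm{(W_t)_+}\le(1+p/\ln s)L_t.
\end{align*}
Finally, $Z_t\le(W_t)_++s\langle w,U_t\rangle$ and $\pnorm{\langle w,U_t\rangle}\le L_t$.
\end{proof}

\noindent We collect the two estimates in the function
\begin{align*}
\Phi(p)\coloneqq\min\Bigl\{\tfrac52(p-1),\ \inf_{s>1}\Bigl(1+s+\frac p{\ln s}\Bigr)\Bigr\}.
\end{align*}
The choice $s=p/\ln^2p$ shows that $\Phi(p)\le(1+o(1))\,p/\ln p$ as $p\to\infty$.

\begin{theorem}[\textbf{Moment bound for all admissible laws}]\label{th:upper}
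Consider an admissible law on an instance with mismatch at most $\mu$. Let $p>1$ satisfy $\lambda\Phi(p)<1$, and set $L\coloneqq H\bar y/(1-\lambda\Phi(p))$. Then
\begin{align*}
\E D^p\le2mL^p,\qquad\text{and hence}\qquad\prob(D\ge\varepsilon)\le2m\,(L/\varepsilon)^p\quad\text{for all }\varepsilon>0.
\end{align*}
Moreover, every action $j$ with $\operatorname{gap}(j)>2H\bar y$ satisfies $\prob(R^j_\infty=0)\le(2L/\operatorname{gap}(j))^p$.
\end{theorem}
\begin{proof}
Fix an action $j$ and a finite $t$, and let $L_t$ be as in Lemma~\ref{lem:rosenthal}. Split each entry of the sampled row as
\begin{align*}
[\hat F_\tau]^j_i=F^j_i\,\xi^i_\tau+\theta\,\zeta^i_\tau,\qquad \theta\zeta^i_\tau\coloneqq\bigl([\hat F_\tau]^j_i-F^j_i\bigr)_+,\qquad\xi^i_\tau\in[0,1],
\end{align*}
with $\xi^i_\tau\coloneqq1$ if $F^j_i=0$. Both rows sum to one, so the mismatch bound gives $\sum_i\zeta^i_\tau\le1$. Put $w\coloneqq\E\zeta_\tau$, $a\coloneqq\sum_iw^i$ and $q^i\coloneqq1-\E\xi^i_\tau$. Unbiasedness means that $F^j_iq^i=\theta w^i$. We have
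\begin{align*}
X^j_t=\sum_iF^j_i\,\tilde U^i_t+\theta Z_t,\qquad\tilde U^i_t\coloneqq\sum_{\tau<t}\xi^i_\tau u^i_\tau\le U^i_t.
\end{align*}
By \eqref{eq:jensen} and the monotonicity of convex increments,
\begin{align*}
(\tilde U^i_{\tau+1})^p-(\tilde U^i_\tau)^p\le\xi^i_\tau\bigl[(U^i_\tau+u^i_\tau)^p-(U^i_\tau)^p\bigr].
\end{align*}
The bracket is $\filt_\tau$-measurable, so $\E(\tilde U^i_t)^p\le(1-q^i)\,\E(U^i_t)^p$. Since $(1-q)^{1/p}\le1-q/p$, it follows that
\begin{align*}
\|X^j_t\|_{L^p}\le(1-\theta a/p)L_t+\theta\pnorm{Z_t}.
\end{align*}
We apply both parts of Lemma~\ref{lem:rosenthal}, noting that $a-a/p\le p-1$ and $1+1/\ln2<5/2$. This yields
\begin{align}\label{eq:onerow}
\|X^j_t\|_{L^p}\le\bigl(1+\theta\Phi(p)\bigr)L_t.
\end{align}

For each state $i$, choose $j\in\U_i$ with $G^j_0\le\bar y$. Then \eqref{eq:balance} gives $U^i_t\le\bar y+\gamma X^j_t$, and therefore $L_t\le\bar y+\gamma(1+\theta\Phi(p))L_t$. Now $L_t$ is finite, and
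\begin{align*}
1-\gamma\bigl(1+\theta\Phi(p)\bigr)=(1-\gamma)\bigl(1-\lambda\Phi(p)\bigr)>0.
\end{align*}
Hence $L_t\le L$, and \eqref{eq:onerow} gives $\|\gamma X^j_t\|_{L^p}\le L$ for every $j$. Both bounds extend to $t=\infty$ by monotone convergence. By \eqref{eq:balance}, $D$ is at most the largest of the $n+m\le2m$ variables $U^i_\infty$ and $\gamma X^j_\infty$, which proves the first claim.

If $R^j_\infty=0$, then \eqref{eq:balance} gives $U^{i(j)}_\infty\ge G^j_0\ge\operatorname{gap}(j)-H\bar y\ge\operatorname{gap}(j)/2$. Markov's inequality proves the second claim.
\end{proof}

\subsection{A Periodic Schedule with a Power-Law Tail}
\label{subsec:lower}
Under the full-output feedback, a sampled row that overweights one released state must underweight another. If the states are released one after the other, each can be overweighted at its own turn, and these gains compound. The construction below repeats this effect with little loss between repetitions.

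For $k\ge2$ and $\rho\in(0,1)$, let $\beta_1,\dots,\beta_k$ be independent Bernoulli variables with mean $1/k$, and let $J$ be independent of them and uniform on $\{1,\dots,k\}$. Set $A_i\coloneqq\beta_1+\dots+\beta_i$, with $A_0=0$, and
\begin{align}\label{eq:Y}
Y_{k,\rho}\coloneqq\rho\bigl[(1+\rho)^{A_k}-(1+\rho)^{A_{J-1}}\bigr].
\end{align}
This variable is bounded and nonnegative, and it vanishes with positive probability. Since $\E(1+\rho)^{A_i}=(1+\rho/k)^i$, summing a geometric series gives
\begin{align}\label{eq:meanY}
\E Y_{k,\rho}=1-(1-\rho)(1+\rho/k)^k<1.
\end{align}

\begin{theorem}[\textbf{Power-law lower bound}]\label{th:lower}
Let $\gamma\in(0,1)$, $\mu\in(0,2]$ and $\rho\coloneqq\lambda/(1+\lambda)$. Suppose that $\E Y_{k,\rho}^p>1$ for some $k\ge2$ and $p>1$. Then there exist a sampling law on $k+3$ states with mismatch at most $\mu$, a deterministic periodic schedule of releases, and a constant $c>0$, with the following property. For every $\Gamma\ge2H$ there is an initial reward with $\bar y=1$ for which:
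\begin{enumerate}[(a)]
\item the schedule is normalizing, and $\prob(D\ge\varepsilon)\ge c\,\varepsilon^{-p}$ for all $\varepsilon\ge1$;
\item with probability at least $c\,\Gamma^{-p}$, the greedy policy of $R_\infty$ uses an action whose gap is at least $\Gamma/2$;
\item under the full-output feedback, the greedy policy is optimal at all times, for every sequence of sampled models.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The instance.} Take a hub $\hub$ and satellites $1,\dots,k$, each with one action. At time $t$, all these actions have the same sampled row
\begin{align}\label{eq:row}
(1-\theta)e_\hub+\theta e_{I_t},
\end{align}
where the $I_t$ are i.i.d.\ and uniform on $\{1,\dots,k\}$. The mismatch is $2\theta(1-1/k)\le\mu$. Initially, the satellites have residual $1$ and the hub has residual $0$. Add an absorbing state $\term$ with reward zero, and a state $\dec$ with two actions. Action $j_1$ has reward zero and row \eqref{eq:row}. Action $j_2$ has reward $-\Gamma$ and leads to $\term$. No action leads to $\dec$, so the last two states do not affect the others. We release them at every step.

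\emph{The schedule.} Fix an integer $d\ge1$. A \emph{phase} releases a set of satellites, and then releases the hub $d$ times. A \emph{period} consists of the phases for $\{1\},\dots,\{k\}$, in this order, followed by the phase for $\{1,\dots,k\}$. Every state is released in every period. Since $u_t\to0$ and $G_t$ converges, the schedule is normalizing.

\emph{One phase.} Each step acts on the residuals of the hub and the satellites by a linear map with nonnegative coefficients. We therefore obtain lower bounds on all of them by resetting the hub to zero before every phase. Suppose that the first step of a phase has input $u$ and sampled index $I$. The released satellites are emptied, and then the hub and all satellites receive $\gamma\theta u^I$. Each release of the hub adds to every satellite $\gamma(1-\theta)$ times the amount added at the preceding step. Over the phase, every satellite thus receives $\rho_du^I$, where
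\begin{align*}
\rho_d\coloneqq\gamma\theta\sum_{l=0}^{d}\bigl(\gamma(1-\theta)\bigr)^l\ \nearrow\ \frac{\gamma\theta}{1-\gamma+\gamma\theta}=\rho\qquad(d\to\infty).
\end{align*}
By continuity, we can fix $d$ so that $Y\coloneqq Y_{k,\rho_d}$ satisfies $\E Y^p>1$.

\emph{One period.} Suppose that all satellites start a period with residual $z$. Let $\beta_i$ indicate that the index sampled at the first step of phase $\{i\}$ equals $i$. By induction, the satellites not yet released after this phase have residual $z(1+\rho_d)^{A_i}$. After phase $\{k\}$, satellite $i$ holds what it has received during phases $\{i\},\dots,\{k\}$, namely
\begin{align*}
z\bigl[(1+\rho_d)^{A_k}-(1+\rho_d)^{A_{i-1}}\bigr].
\end{align*}
Let $J$ be the index sampled at the first step of the last phase. That phase empties all satellites and leaves each of them with $\rho_d$ times the former residual of satellite $J$. By \eqref{eq:Y}, this is $z$ times a copy of $Y$. Consequently, after $r$ periods, every satellite has residual at least $\Pi_r\coloneqq Y_1\cdots Y_r$, where the $Y_l$ are i.i.d.\ copies of $Y$.

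\emph{The tail.} We use the classical Cram\'er--Lundberg martingale, which also underlies~\cite{kesten,goldie}. By \eqref{eq:meanY}, there is $p_0\in(1,p)$ with $\E Y^{p_0}=1$. Let $Y_{\max}>1$ be the largest value of $Y$, and fix $z>1$. Stop the martingale $\Pi_r^{p_0}$ when $\Pi_r\ge z$ for the first time. The stopped martingale is bounded by $(zY_{\max})^{p_0}$. If it is never stopped, it is eventually zero, almost surely. Bounded convergence gives
\begin{align}\label{eq:cramer}
\prob(\Pi_r\ge z\text{ for some }r)\ge(zY_{\max})^{-p_0}\ge(zY_{\max})^{-p}.
\end{align}
Since $D\ge\sup_r\Pi_r-1$, part (a) holds with $c\coloneqq(3Y_{\max})^{-p}$.

\emph{The policy.} The optimal action value of $j_1$ is at least $-\gamma H$, while that of $j_2$ is $-\Gamma$. Hence $\operatorname{gap}(j_2)\ge\Gamma/2$. By \eqref{eq:balance},
\begin{align*}
G^{j_1}_t-G^{j_2}_t=\gamma X^{j_1}_t-\Gamma.
\end{align*}
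Here $\gamma X^{j_1}_t$ is nondecreasing and equals the total amount received by any one satellite. If some $\Pi_r\ge\Gamma+2$, this amount reaches $\Gamma+1$, so $j_2$ is the unique greedy action at $\dec$ in the limit. Thus (b) follows from \eqref{eq:cramer}. Under the full-output feedback, $\infnorm{u_t}\le\gamma^t$, so $\gamma X^{j_1}_t\le\gamma H<\Gamma$. This proves (c).
\end{proof}

\begin{remark}
The schedule can be realized by a time-invariant feedback $\Delta_t=h(R_t)$, as in~\cite{bgn}. Add a disjoint deterministic cycle as long as one period, put residual $1$ on one of its states, and release the cycle at every step. At each time, exactly one state of the cycle has nonzero residual, and its position tells $h$ which set to release. On rewards without this pattern, let $h=\hmax$.
\end{remark}

\subsection{The Worst-Case Tail Index}
\label{subsec:index}
\begin{theorem}[\textbf{Characterization of the tail index}]\label{th:index}
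There are universal constants $c,C>0$ such that, for all $\gamma\in(0,1)$ and $\mu\in(0,2]$,
\begin{align}\label{eq:index}
\frac c\lambda\ln\Bigl(e+\frac1\lambda\Bigr)\ \le\ \kappa(\gamma,\mu)-1\ \le\ \frac C\lambda\ln\Bigl(e+\frac1\lambda\Bigr).
\end{align}
Moreover, uniformly in $\gamma$ and $\mu$,
\begin{align}\label{eq:asymptotic}
\kappa(\gamma,\mu)=(1+o(1))\,\frac1\lambda\ln\frac1\lambda\qquad\text{as }\lambda\to0,
\end{align}
while $1+2/(5\lambda)\le\kappa(\gamma,\mu)\le1+11/\lambda$ for $\lambda\ge13$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:upper}, $\kappa\ge p$ whenever $\lambda\Phi(p)<1$. This gives $\kappa\ge1+2/(5\lambda)$ for every $\lambda$. If $p=(1-\delta)\lambda^{-1}\ln\lambda^{-1}$ with a fixed $\delta\in(0,1)$, then $\lambda\Phi(p)\le1-\delta+o(1)$ as $\lambda\to0$. This proves the lower estimate in \eqref{eq:asymptotic}.

By Theorem~\ref{th:lower}(a), $\kappa\le p$ whenever $p>1$ and $\E Y_{k,\rho}^p>1$, where $\rho=\lambda/(1+\lambda)$. With probability $k^{-k}$, all the $\beta_i$ equal one, and then $Y_{k,\rho}\ge\rho^2(1+\rho)^{k-1}$. Hence
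\begin{align}\label{eq:kappa_k}
\kappa\le\frac{k\ln k}{(k-1)\ln(1+\rho)-2\ln(1/\rho)}
\end{align}
whenever the denominator is positive. As $\lambda\to0$, take $k=\lceil\rho^{-1}\ln^2(1/\rho)\rceil$. The numerator is asymptotic to $\rho^{-1}\ln^3(1/\rho)$ and the denominator to $\ln^2(1/\rho)$. Since $\rho\sim\lambda$, this completes the proof of \eqref{eq:asymptotic}.

For $\lambda\ge13$, take $Y=Y_{2,\rho}$. Then $\prob(Y>0)=\frac12\cdot\frac34+\frac12\cdot\frac12=\frac58$. By \eqref{eq:meanY}, $\E Y\ge1-9/(4+4\lambda)$, so
\begin{align*}
-\ln\E Y\le\frac9{4\lambda-5}\le\frac5{2\lambda}.
\end{align*}
H\"older's inequality gives $\E Y^p\ge(8/5)^{p-1}(\E Y)^p$. For $p=1+11/\lambda\le2$, the logarithm of the right-hand side is at least $(11\ln(8/5)-5)/\lambda>0$. Thus $\kappa\le1+11/\lambda$.

These estimates prove \eqref{eq:index} for $\lambda\ge13$ and for $\lambda\le\lambda_0$, where $\lambda_0>0$ is universal. On $[\lambda_0,13]$ we have $\kappa-1\ge2/65$, and \eqref{eq:kappa_k} with one sufficiently large $k$ bounds $\kappa$ by a universal constant.
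\end{proof}

\noindent In particular, the deviation has finite variance under every admissible law if $\lambda<2/5$, and it can have infinite variance if $\lambda\ge13$. We do not determine the best constant in $\kappa-1$ as $\lambda\to\infty$.

\begin{remark}
For small $\lambda$, our example has about $\lambda^{-1}\ln^2\lambda^{-1}$ states, which is minimal up to the logarithmic factor. Indeed, $[\hat F_t]^j_i\le F^j_i+\theta$, so $X^j_t\le(1+n\theta)\infnorm{U_t}$. If $n\lambda<1$, then \eqref{eq:balance} gives $D\le H\bar y/(1-n\lambda)$ almost surely.
\end{remark}

\begin{remark}
Heavy tails also occur with independent rows and the ordinary Gauss--Seidel order. Take two states, with one action each and all transition probabilities equal to $1/2$. Let each sampled row be one independently drawn transition, and release the two states alternately. If a sweep changes the total residual from $z$ to $z'$, then, given the past, $\E z'\ge\gamma^2z$ and $\prob(z'=0)\ge1/16$. By the Cauchy--Schwarz inequality, $\E(z')^2\ge\frac{16}{15}\gamma^4z^2$. Hence $\E D^2=\infty$ for $\gamma=0.99$ and $R_0\ne0$.
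\end{remark}

\section{Scenario Model Predictive Control}
\label{sec:mpc}
\noindent We now turn to the controller proposed in \cite[Section 6.2]{bgn}. Its parameters are a horizon $T\ge1$, a number of scenarios $N\ge1$, and a weight $\epsilon\ge0$. At the current reward $-G$, it draws a fresh array $\omega=(\hat F_{\sigma,\tau})$ of $NT$ independent models with law $\nu$. A \emph{plan} $v=(v_0,\dots,v_{T-1})$ generates the predictions
\begin{align*}
G_{\sigma,0}=G,\qquad G_{\sigma,\tau+1}=G_{\sigma,\tau}-Sv_\tau+\gamma\hat F_{\sigma,\tau}v_\tau,\qquad\sigma=1,\dots,N.
\end{align*}
The plan is feasible iff $v_\tau$ satisfies \eqref{eq:admissible} at $G_{\sigma,\tau}$ for all $\sigma$ and $\tau<T$. Its cost is
\begin{align}\label{eq:cost}
\sum_{\tau=1}^T\ell_\tau+\epsilon\sum_{\tau=0}^{T-1}\|v_\tau\|_2^2,\qquad\ell_\tau\coloneqq\frac1N\sum_{\sigma=1}^N\|y(G_{\sigma,\tau})\|_1.
\end{align}
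The feasible set is compact and contains the zero plan, which costs $T\ell_0$. By \emph{scenario MPC} we mean the law that selects a global minimizer of \eqref{eq:cost}, by any measurable rule, and applies its first input with a further independent model. This law is admissible, so Proposition~\ref{prop:as} and Theorem~\ref{th:upper} apply to it. We do not claim that it attains the lower bound of Theorem~\ref{th:lower}. The question here is whether its limit is normal. We write $\bar v_\tau\coloneqq\sum_{r<\tau}v_r$.

\subsection{The Horizon Required for Normalization}
\begin{theorem}[\textbf{Normalizing horizon}]\label{th:horizon}
Let $\gamma\in(0,1)$, $N\ge1$ and $\epsilon\ge0$.
\begin{enumerate}[(a)]
\item If $T>\gamma(n-1)H$, then scenario MPC is normalizing on every instance with $n$ states.
\item If $T<\gamma(n-2)H$, then there is an instance with $n$ states, exact models and a non-normal $R_0$, on which scenario MPC applies the zero input forever.
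\end{enumerate}
\end{theorem}
\begin{proof}
$(a)$ Let $\Omega\coloneqq(\operatorname{supp}\nu)^{NT}$, and let $\omega_t$ be the array drawn at time $t$. By the second Borel--Cantelli lemma, applied to a countable base, almost surely every point of $\Omega$ is a cluster point of $\{\omega_t\}$. By Proposition~\ref{prop:as}, almost surely $u_t\to0$ and $G_t$ converges to some $G$. Fix such an outcome, and suppose that $\ell_0=\|y(G)\|_1>0$. Let $J^*$ be the least cost at $G$ over all pairs consisting of an array in $\Omega$ and a plan feasible for it. The minimum exists by compactness.

We first show that $J^*<T\ell_0$. Take an array whose entries all equal one matrix $\bar F\in\operatorname{supp}\nu$. Call a state \emph{empty} iff $y^i(G)=0$. For a small $\delta>0$, let $v_0$ equal $\delta$ on the nonempty states and zero on the empty ones. At all later steps, including an auxiliary step $T$, release the empty states. If $i$ is empty, choose $j\in\U_i$ with $G^j=0$. Then $v^i_\tau\le-\bar v^i_\tau+\gamma\bar F^j\bar v_\tau$, so $\bar v^i_{\tau+1}\le\gamma\infnorm{\bar v_\tau}$. By induction, $\infnorm{\bar v_\tau}\le\delta$ for all $\tau$. An empty state therefore contributes $\bar v^i_{T+1}\le\gamma\delta$ to $\sum_{\tau=1}^T\ell_\tau$. A nonempty state has residual at most $y^i(G)-(1-\gamma)\delta$ at every $\tau\ge1$. Hence
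\begin{align*}
J^*\le T\ell_0-T(1-\gamma)\delta+\gamma(n-1)\delta+\epsilon n\delta^2,
\end{align*}
which is less than $T\ell_0$ for small $\delta$.

Next, we show that some minimizing pair has first input zero. Let $(\omega^*,v^*)$ be any minimizing pair. Pass to a subsequence of times along which $\omega_t\to\omega^*$ and the plans selected by the controller converge to some $v$. The plan $v$ is feasible for $(G,\omega^*)$, and $v_0=\lim u_t=0$. To see that it costs $J^*$, it suffices to approximate $v^*$ by plans feasible for $(G_t,\omega_t)$. We do so one step at a time. Having chosen the inputs before step $\tau$, let $\delta_\tau$ be the largest absolute difference, over states and scenarios, between the resulting residuals at step $\tau$ and those of $(G,\omega^*,v^*)$. Use the input $(v^*_\tau-H\delta_\tau\one)_+$. It satisfies \eqref{eq:admissible}, because $\delta_\tau+\gamma H\delta_\tau=H\delta_\tau$. By induction on $\tau$, every $\delta_\tau$ tends to zero along the subsequence, as required.

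For the pair $(\omega^*,v)$ we have $\ell_1=\ell_0$. Since $J^*<T\ell_0$, we also have $\ell_r<\ell_0$ for some $r\ge2$. Consider the plan
\begin{align*}
(v_1,\dots,v_{r-1},0,v_r,\dots,v_{T-1}),
\end{align*}
and permute the steps of $\omega^*$ in the same way. The new array lies in $\Omega$, the new plan is feasible for it, and its cost is $J^*-\ell_0+\ell_r<J^*$. This is a contradiction.

$(b)$ Take an absorbing hub $\hub$ with residual $1$, an absorbing state $\term$ with residual $0$, and $n-2$ leaves with residual $0$ that lead to $\hub$. Each state has one action. Feasibility forces $v^\term_\tau=0$, so \eqref{eq:admissible} reduces to $0\le v_\tau\le y(G_{\sigma,\tau})$. At step $\tau+1$, each leaf thus has residual at least $\gamma v^\hub_\tau$, and the hub has residual $1-(1-\gamma)\bar v^\hub_{\tau+1}$. The cost is at least
\begin{align*}
T+\bigl[\gamma(n-2)-(1-\gamma)T\bigr]\bar v^\hub_T.
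\end{align*}
The bracket is positive and the zero plan costs $T$. An optimal plan therefore has no input at the hub, and by feasibility none at the leaves.
\end{proof}

\noindent For the numerical example of~\cite{bgn}, where $n=2$ and $\gamma=0.8$, part (a) shows that every $T\ge5$ suffices.

\subsection{The Effect of the Number of Scenarios}
The threshold in Theorem~\ref{th:horizon} does not depend on $N$, but its proof relies on arrays that may be very rare. The next result shows that this difficulty is real, and it identifies the horizon that removes it. We say that the controller \emph{moves} iff the input it applies is nonzero.

\begin{theorem}[\textbf{Stalling horizon}]\label{th:stall}
There are universal constants $c,C>0$ such that the following holds for all $\gamma\in(0,1)$, $\mu\in(0,2]$ and $n$.
\begin{enumerate}[(a)]
\item If $\Lambda\coloneqq(n-2)\lambda\ge12$, there is an instance with $m=n$, mismatch at most $\mu$ and a non-normal $R_0$ such that, for all $T$, $N$ and $\epsilon$, scenario MPC moves at $R_0$ with probability at most
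\begin{align}\label{eq:stall}
2T\exp\Bigl(-\frac{cN}{\Lambda^2}\,e^{-CT/\Lambda^2}\Bigr).
\end{align}
\item Consider any instance with $n$ states, $m$ actions and mismatch at most $\mu$. If
\begin{align*}
T\ge\max\bigl\{8nH,\ 512\,n^2\lambda^2\ln(2mN)\bigr\},
\end{align*}
then, for every $\epsilon\ge0$ and at every non-normal $R\le0$, scenario MPC moves with probability at least $1/(16n^2H^2T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(a)$ Modify the instance of Theorem~\ref{th:horizon}(b) by giving all leaves the common sampled row $\theta\beta e_\hub+(1-\theta\beta)e_\term$, where $\beta$ is a fair bit. The mismatch is $\theta\le\mu$. An array consists of independent fair bits $\beta_{\sigma,\tau}$.

Let $b\coloneqq3/\Lambda\le1/4$. Pad each scenario with independent fair bits to length $T'\coloneqq T+\lceil b^{-2}\rceil$, and call it \emph{low} iff the average of its $T'$ bits is at most $\frac12-b$. Let $q$ be the probability of this event. If the bits had mean $\frac12-2b$, the event would have probability at least $3/4$, by Chebyshev's inequality. The likelihood ratio of that law with respect to the fair one has second moment $(1+16b^2)^{T'}$. The Cauchy--Schwarz inequality gives
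\begin{align}\label{eq:q}
q\ge\tfrac9{16}\,e^{-16b^2T'}\ge e^{-18}e^{-144T/\Lambda^2}.
\end{align}

Fix $\tau<T$. By exchangeability, $\E[\beta_{\sigma,\tau}\mid\sigma\text{ is low}]\le\frac12-b$. Therefore the variables
\begin{align*}
\bigl(\tfrac12-\tfrac{2b}3-\beta_{\sigma,\tau}\bigr)1_{\{\sigma\text{ is low}\}}\qquad\text{and}\qquad\beta_{\sigma,\tau}-\tfrac12+\tfrac b3
\end{align*}
both have mean at least $q/\Lambda$, and each lies in an interval of length one. By \eqref{eq:hoeffding}, outside an event of probability at most $2Te^{-2Nq^2/\Lambda^2}$, both have a positive sum over $\sigma$, for every $\tau<T$. In that case low scenarios exist, and
\begin{align}\label{eq:spread}
\beta^{\rm all}_\tau-\beta^{\rm low}_\tau>b/3=1/\Lambda\qquad\text{for all }\tau<T,
\end{align}
where $\beta^{\rm all}_\tau$ and $\beta^{\rm low}_\tau$ are the averages of $\beta_{\sigma,\tau}$ over all scenarios and over the low ones.

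Assume \eqref{eq:spread} and consider a feasible plan. As before, it has no input at $\term$. In scenario $\sigma$, leaf $i$ has residual $\gamma\theta\sum_{r<\tau}\beta_{\sigma,r}v^\hub_r-\bar v^i_\tau$ at step $\tau$. Its average over the low scenarios is nonnegative. Its average over all scenarios is therefore at least $\gamma\theta\sum_{r<\tau}(\beta^{\rm all}_r-\beta^{\rm low}_r)v^\hub_r$. Adding the leaves and the hub, we get
\begin{align*}
\ell_\tau\ge1+(1-\gamma)\sum_{r<\tau}\bigl[\Lambda(\beta^{\rm all}_r-\beta^{\rm low}_r)-1\bigr]v^\hub_r.
\end{align*}
All brackets are positive, so the zero plan is the only minimizer. The bound \eqref{eq:stall} now follows from \eqref{eq:q}.

$(b)$ Let $G=-R$ and $y_*\coloneqq\infnorm{y(G)}>0$. Define the \emph{saving} $\Sigma_T(\omega)\ge0$ as $T\ell_0$ minus the optimal cost with horizon $T$. Set
\begin{align*}
\eta\coloneqq\min\Bigl\{\frac{Hy_*}T,\ \frac T{8\epsilon nH}\Bigr\},
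\end{align*}
where the second term is infinite if $\epsilon=0$.

We first bound the mean saving from below, with a plan that caps its inputs as in truncated value iteration~\cite{jin}. Let $z^i_\tau\coloneqq\min_\sigma y^i(G_{\sigma,\tau})$ and $v^i_\tau\coloneqq\min\{\eta,z^i_\tau\}$. This plan is feasible, and $z^i_{\tau+1}\le\max\{z^i_\tau-\eta/H,\gamma\eta\}$. Hence $z^i_\tau\le(y^i(G)-\tau\eta/H)_++\eta$. Since $T\eta/H\le y_*$, we obtain
\begin{align*}
\sum_iz^i_\tau\le\ell_0-\tau\eta/H+n\eta,\qquad\tau\le T.
\end{align*}
The predictions of different scenarios differ only through $M_{\sigma,\tau}\coloneqq\gamma\sum_{r<\tau}(\hat F_{\sigma,r}-F)v_r$. Thus $y^i(G_{\sigma,\tau})\le z^i_\tau+2\max_{\sigma',j}|M^j_{\sigma',\tau}|$. The input $v_r$ lies in $[0,\eta]^n$ and depends only on the models of earlier steps. So each $M^j_{\sigma,\cdot}$ is a martingale with increments at most $\gamma\theta\eta$ in absolute value. By \eqref{eq:azuma} and the assumption on $T$,
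\begin{align*}
\E\ell_\tau\le\ell_0-\frac\eta H\Bigl[\tau-nH-2n\lambda\sqrt{2T\ln(2mN)}\Bigr]\le\ell_0-\frac\eta H\Bigl[\tau-\frac T4\Bigr].
\end{align*}
Summing over $\tau$ gives $\E\Sigma_T\ge\eta T^2/(4H)-\epsilon nT\eta^2\ge\eta T^2/(8H)$.

Next, we bound the saving from above. Clearly $\Sigma_T\le nTy_*$. Every plan also satisfies $\ell_\tau\ge\ell_0-\|\bar v_\tau\|_1$, so its saving is at most $\sum_{\tau,i}[Tv^i_\tau-\epsilon(v^i_\tau)^2]\le nT^3/(4\epsilon)$. Whichever term defines $\eta$, one of these two bounds gives
\begin{align}\label{eq:saving}
\Sigma_T\le2n^2H\eta T^2\le16n^2H^2\,\E\Sigma_T.
\end{align}

Finally, as is usual for MPC without terminal conditions~\cite{grimm,grune}, we compare consecutive horizons. Let $\omega^{(r)}$ be the array $\omega$ with step $r$ deleted. Its law does not depend on $r$. For $1\le r\le T-1$, take the optimal plan for $\omega^{(r)}$, chosen by one fixed measurable rule, and insert a zero input at step $r$. This repeats the stage cost $\ell_r$ of that plan, so
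\begin{align*}
\Sigma_T(\omega)\ge\Sigma_{T-1}(\omega^{(r)})+\ell_0-\ell_r(\omega^{(r)}).
\end{align*}
For any one array of horizon $T-1$, the optimal plan satisfies $\sum_{r=1}^{T-1}(\ell_0-\ell_r)\ge\Sigma_{T-1}$. Taking expectations and averaging over $r$, we find $\E\Sigma_T\ge\frac T{T-1}\E\Sigma_{T-1}$. If the controller does not move, then deleting its first step shows that $\Sigma_T(\omega)\le\Sigma_{T-1}(\omega^{(0)})$. Therefore
\begin{align*}
\E\bigl[\Sigma_T1_{\{\text{move}\}}\bigr]\ge\E\Sigma_T-\E\Sigma_{T-1}\ge\frac1T\,\E\Sigma_T.
\end{align*}
Since $\E\Sigma_T>0$, the claim follows from \eqref{eq:saving}.
\end{proof}

\begin{remark}
In part (a), the expected number of steps up to the first move is at least the reciprocal of \eqref{eq:stall}. On one fixed instance and for every fixed horizon, this wait grows exponentially with $N$. It is still at least $(2T)^{-1}\exp(c\sqrt N/\Lambda^2)$ when $T\le\Lambda^2\ln N/(2C)$. Thus, for $\gamma\ge1/2$, $\Lambda\ge12$ and large $N$, Theorems~\ref{th:horizon} and~\ref{th:stall} show that the horizon needed to avoid stalling has order
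\begin{align*}
\frac n{1-\gamma}+\Bigl(\frac{n\mu}{1-\gamma}\Bigr)^2\ln N.
\end{align*}
Part (b) bounds the expected wait between moves. It does not bound their size, and we leave open the total time that scenario MPC needs to reach a given accuracy.
\end{remark}

\begin{thebibliography}{99}
\bibitem{bgn} S.~Baroncini, B.~Gharesifard, and G.~Notarstefano, \emph{On reward-balancing methods for reinforcement learning}, arXiv:2604.20433, 2026.
\bibitem{bertsekas} D.~P. Bertsekas, \emph{Distributed dynamic programming}, IEEE Trans. Automat. Control \textbf{27} (1982), 610--616.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{durmus} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, K.~Scaman, and H.-T. Wai, \emph{Tight high probability bounds for linear stochastic approximation with fixed stepsize}, NeurIPS, 2021, arXiv:2106.01257.
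\bibitem{goldie} C.~M. Goldie, \emph{Implicit renewal theory and tails of solutions of random equations}, Ann. Appl. Probab. \textbf{1} (1991), 126--166.
\bibitem{grimm} G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, \emph{Model predictive control: for want of a local control Lyapunov function, all is not lost}, IEEE Trans. Automat. Control \textbf{50} (2005), 546--558.
\bibitem{grune} L.~Gr\"une, J.~Pannek, M.~Seehafer, and K.~Worthmann, \emph{Analysis of unconstrained nonlinear MPC schemes with time varying control horizon}, SIAM J. Control Optim. \textbf{48} (2010), 4938--4962.
\bibitem{hitczenko} P.~Hitczenko, \emph{Best constants in martingale version of Rosenthal's inequality}, Ann. Probab. \textbf{18} (1990), 1656--1668.
\bibitem{hodgkinson} L.~Hodgkinson and M.~W. Mahoney, \emph{Multiplicative noise and heavy tails in stochastic optimization}, ICML, 2021, arXiv:2006.06293.
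\bibitem{jin} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang, \emph{Truncated variance reduced value iteration}, arXiv:2405.12952, 2024.
\bibitem{jsz} W.~B. Johnson, G.~Schechtman, and J.~Zinn, \emph{Best constants in moment inequalities for linear combinations of independent and exchangeable random variables}, Ann. Probab. \textbf{13} (1985), 234--253.
\bibitem{kesten} H.~Kesten, \emph{Random difference equations and renewal theory for products of random matrices}, Acta Math. \textbf{131} (1973), 207--248.
\bibitem{mustafin} A.~Mustafin, A.~Pakharev, A.~Olshevsky, and I.~Ch. Paschalidis, \emph{MDP geometry, normalization and reward balancing solvers}, AISTATS, 2025, arXiv:2407.06712.
\bibitem{ng} A.~Y. Ng, D.~Harada, and S.~Russell, \emph{Policy invariance under reward transformations: theory and application to reward shaping}, ICML, 1999.
\bibitem{schildbach} G.~Schildbach, L.~Fagiano, C.~Frei, and M.~Morari, \emph{The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations}, Automatica \textbf{50} (2014), 3009--3018.
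\bibitem{shin} S.~Shin, S.~Na, and M.~Anitescu, \emph{Near-optimal performance of stochastic model predictive control}, arXiv:2210.08599, 2022.
\bibitem{tsitsiklis} J.~N. Tsitsiklis, \emph{Asynchronous stochastic approximation and Q-learning}, Machine Learning \textbf{16} (1994), 185--202.
\end{thebibliography}
\end{document}
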